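\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bC}{\hat{\boldsymbol{C}}}
\newcommand{\PP}{\mathbb{P}}

\title{A Short Proof of Balance for Conformal Hyperrectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the conformal hyperrectangles of Sampson and Chan are asymptotically balanced, meaning that their sides have the same coverage in the limit. The conformal step stretches all sides by one factor. Whatever that factor is, the triangle inequality places all the standardized sides between the same two nearby intervals. This handles point and quantile regression together, requires no weak convergence theory, and gives a finite-sample bound. The original proofs use the absence of atoms in the error distribution, which the original statements omit. We show by example that the statements are false without it. Our proof also covers errors with atoms: the limiting imbalance is at most the largest atom of the centered absolute error, and the example attains this bound.
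\end{abstract}

\noindent\textbf{Keywords:} balance, conformal prediction, multi-target regression, concentration function

\section{Introduction}

We study prediction of a response $\bY\in\mathbb{R}^p$ from covariates $\bX$. The pairs $(\bY_i,\bX_i)$, $i=1,\ldots,n+1$, are exchangeable, and the first $n$ are used to build a product of intervals $\bC(\bx)=\prod_{j=1}^p\hat C_j(\bx)$ with
\begin{equation}\label{eq:coverage}
\PP\big(\bY_{n+1}\in\bC(\bX_{n+1})\big)\ge 1-\alpha
\end{equation}
for a given $\alpha\in(0,1)$. Split conformal prediction delivers \eqref{eq:coverage} \citep{vovk,lei}, but does not determine how the errors are shared among the $p$ intervals. The region is called balanced if the intervals have equal coverage.

\citet{sc} introduced conformal hyperrectangular regression (CHR) and a quantile version (CQHR), the latter building on \citet{cqr}. Their main results, Theorems 3 and 4 in the arXiv version, assert asymptotic balance when the errors in the $p$ dimensions have the same conditional distribution up to scale. They treat the two methods separately. Each proof fixes the conformal adjustment, bounds the probability of a symmetric difference between a fitted and an oracle interval, and then substitutes the data-dependent adjustment for the fixed one. The proof for CHR also uses three lemmas, on bounded Lipschitz test functions, on the empirical measure of the residuals, and on convergence of quantile functions. Later work avoids the extra data split of CHR \citep{fan,rousseau}, but we know of no other proof of the two theorems.

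Our proof replaces both symmetric difference calculations by one pair of inclusions, \eqref{eq:sandwich} below. These hold for all values of the adjustment at once. Thus the adjustment may be random, and it need not converge or stay bounded. What remains is consistency of the initial intervals. For CQHR this is the hypothesis. For CHR it follows from the weak law of large numbers, so the three lemmas are not needed.

The statements need one correction. The original proofs let the probability of a shrinking neighborhood of an interval endpoint tend to zero, for an arbitrary adjustment. This requires the error distribution to have no atoms at the possible endpoints, which the printed hypotheses do not ensure. Section~\ref{sec:example} shows that both theorems can fail as printed. We therefore prove a sharp bound that allows atoms and gives balance when there are none.

Several ideas here are borrowed. Obtaining balance by applying one critical value to statistics with a common distribution goes back to \citet{beran}; see also \citet{rw}. Comparison with oracle intervals is standard in conformal prediction \citep{lei}. \citet{rousseau} describe their own regions through dilation of a base rectangle. \citet{laplante} takes a supremum over thresholds to bound a conditional coverage gap independently of the calibration size, as we do for imbalance. Our Lemma~\ref{lem:main} is an elementary substitute for the usual combination of Slutsky's and P\'olya's theorems, and its bound is a multiplicative form of L\'evy's concentration function.

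Sections~\ref{sec:point} and~\ref{sec:quantile} recall the two methods. Validity is stated in Section~\ref{sec:validity} and balance in Section~\ref{sec:balance}. Section~\ref{sec:example} gives the example and Section~\ref{sec:conclusion} concludes. The theorems are proved in the Appendix.

\section{Point Regression}\label{sec:point}

For a list of $N$ real numbers, let $Q$ denote its $\lceil(1-\alpha)(N+1)\rceil$-th smallest entry, with $Q=\infty$ if this rank exceeds $N$.

CHR divides the data into folds $\mathcal I_{tr}$, $\mathcal I_{cal1}$ and $\mathcal I_{cal}$, of sizes $n_{tr}$, $n_{cal1}$ and $n_{cal}$. Regression functions $\hat\mu_1,\ldots,\hat\mu_p$ are fitted on $\mathcal I_{tr}$. The initial interval in dimension $j$ has midpoint and half-width
\[
\hat m_j(\bx)=\hat\mu_j(\bx),\qquad
\hat h_j(\bx)\equiv\hat h_j=Q\big(|Y_{i,j}-\hat\mu_j(\bX_i)|:i\in\mathcal I_{cal1}\big).
\]
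The score of an observation is its largest signed distance beyond an initial interval, in the units of the first dimension:
\begin{equation}\label{eq:score}
W_i=\max_j\frac{\hat h_1(\bX_i)}{\hat h_j(\bX_i)}\Big\{|Y_{i,j}-\hat m_j(\bX_i)|-\hat h_j(\bX_i)\Big\}.
\end{equation}
As these ratios require, the half-widths are taken to be positive and finite. The conformal adjustment is $\hat\ell=Q(W_i:i\in\mathcal I_{cal})$. Each end of the $j$-th interval is moved outward by $\hat\ell\,\hat h_j(\bx)/\hat h_1(\bx)$, which gives
\begin{equation}\label{eq:region}
\hat C_j(\bx)=\big\{y:|y-\hat m_j(\bx)|\le T(\bx)\,\hat h_j(\bx)\big\},
\qquad T(\bx)=1+\frac{\hat\ell}{\hat h_1(\bx)}.
\end{equation}

\section{Quantile Regression}\label{sec:quantile}

CQHR uses only the folds $\mathcal I_{tr}$ and $\mathcal I_{cal}$. Fix levels $0<\tau_{\rm low}<\tau_{\rm high}<1$, usually $\alpha/2$ and $1-\alpha/2$. The conditional quantiles of each $Y_j$ at these levels are estimated on $\mathcal I_{tr}$, and the estimates are the ends of the initial interval:
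\[
\hat m_j(\bx)-\hat h_j(\bx)=\hat q_{j,\rm low}(\bx),\qquad
\hat m_j(\bx)+\hat h_j(\bx)=\hat q_{j,\rm high}(\bx).
\]
The scores and the final region are again \eqref{eq:score} and \eqref{eq:region}.

\subsection{Remarks}

For balance, we use only one fact about the conformal step: the factor $T(\bx)\in(-\infty,\infty]$ is a function of the data and $\bx$ that is the same for all $j$. The choice of reference dimension and the size of $\mathcal I_{cal}$ will therefore play no role.

\section{Validity}\label{sec:validity}

For completeness we include the coverage guarantee, Theorem 1 of \citet{sc}. Its proof, in the Appendix, is the standard rank argument \citep{vovk,lei}.

\begin{theorem}\label{thm:valid}
CHR and CQHR satisfy \eqref{eq:coverage}. If the scores $W_i$, $i\in\mathcal I_{cal}\cup\{n+1\}$, almost surely have no ties, the probability in \eqref{eq:coverage} is also at most $1-\alpha+1/(n_{cal}+1)$.
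\end{theorem}

\section{Balance}\label{sec:balance}

From now on the data and the test pair $(\bY,\bX)$ are i.i.d. The following assumptions, identical conditional error distribution and continuous quantile, are those of \citet{sc}. Quantiles are defined by $F^{-1}(u)=\inf\{y:F(y)\ge u\}$.

\medskip
\noindent\textbf{Assumption ICED}: For some functions $\mu_j$ and constants $c_j>0$, the errors $e_j=c_j\{Y_j-\mu_j(\bX)\}$, $j=1,\ldots,p$, share one conditional distribution $G_{\bx}$ given $\bX=\bx$, for almost every $\bx$.

\smallskip
\noindent\textbf{Assumption CQ}: ICED holds, and the common unconditional distribution $G$ of the errors has a continuous quantile function on $(0,1)$.

\medskip
Below, $\bx$ is any point at which the conditional distributions agree.

\begin{definition}
Let $\eta_j(\bx)=\PP\big(Y_j\notin\hat C_j(\bx)\mid\text{data},\,\bX=\bx\big)$ and
\[
D(\bx)=\max_j\eta_j(\bx)-\min_j\eta_j(\bx).
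\]
The region is \emph{asymptotically balanced} at $\bx$ if $D(\bx)\to0$ in probability.
\end{definition}

Sampson and Chan use the largest deviation of the $\eta_j$ from their mean. That quantity lies between $D/2$ and $D$, so the definitions agree.

Each method has an oracle interval $[m-h,m+h]$ on the scale of the errors. For CQHR its ends are $G_{\bx}^{-1}(\tau_{\rm low})$ and $G_{\bx}^{-1}(\tau_{\rm high})$. For CHR, $m=0$ and $h$ is the $(1-\alpha)$-quantile of $|e_1|$. Write
\[
\pi(\bx)=\sup_{z\ge0}\PP\big(|e_1-m|=z\mid\bX=\bx\big)
\]
for the largest atom of the centered absolute error. The main results follow, and are proved in the Appendix.

\begin{theorem}\label{thm:quantile}
Assume ICED, and let the $2p$ conditional quantile estimates at $\bx$ be consistent in probability as $n_{tr}\to\infty$. The size $n_{cal}$ may vary arbitrarily. If $G_{\bx}$ has no atoms, CQHR is asymptotically balanced at $\bx$. More generally, $D(\bx)\le\pi(\bx)+o_P(1)$ whenever $h>0$.
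\end{theorem}

\begin{theorem}\label{thm:point}
Assume CQ. Let the covariates take values in a set $\mathcal C$, and suppose that $\sup_{\mathcal C}|\hat\mu_j-\mu_j|\to0$ in probability for each $j$ as $n_{tr}\to\infty$. Let $\bx\in\mathcal C$ and $n_{tr},n_{cal1}\to\infty$. The size $n_{cal}$ may vary arbitrarily. If $G$ and $G_{\bx}$ have no atoms, CHR is asymptotically balanced at $\bx$. More generally, $D(\bx)\le\pi(\bx)+o_P(1)$ whenever $h>0$.
\end{theorem}

The original proofs also need $h>0$, since they divide by the oracle widths. The original proof for CHR also needs the covariates to lie in $\mathcal C$, since it applies the uniform error bound to the calibration covariates. In other respects our hypotheses are weaker. Compactness is not used, Theorem~\ref{thm:quantile} needs consistency only at $\bx$, and Theorem~\ref{thm:point} does not need almost sure convergence.

Balance also holds when the miscoverage rates are averaged over the test covariates.

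\begin{corollary}\label{cor:average}
Suppose that, for almost every $\bx$, the hypotheses of Theorem~\ref{thm:quantile} (for CQHR) or Theorem~\ref{thm:point} (for CHR) hold and $G_{\bx}$ has no atoms. Then the rates $\PP\big(Y_j\notin\hat C_j(\bX)\mid\text{\rm data}\big)$, $j=1,\ldots,p$, differ by $o_P(1)$. For CHR the $G_{\bx}$ may have atoms, provided $G$ has none.
\end{corollary}

\section{An Example with Atoms}\label{sec:example}

Assumption CQ rules out gaps in the support of the errors, but it allows atoms. We show that for every $\alpha$ an atom can destroy balance for both methods, and that the bound $\pi(\bx)$ can be attained.

Choose $\theta\in(0,1)$ with
\begin{equation}\label{eq:theta}
(1-\theta)^2<1-\alpha<1-\theta .
\end{equation}
Let $p=2$ and let $\bX$ be constant. Let $Y_1$ and $Y_2$ be independent, each obtained by clipping a uniform variable on $[-1/(1-\theta),1/(1-\theta)]$ to $[-1,1]$. Then
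\[
\PP(|Y_j|\le y)=(1-\theta)y\quad(0\le y<1),\qquad \PP(|Y_j|=1)=\theta .
\]
The quantile function of $Y_j$ is a clipped linear function, so CQ holds with $\mu_j=0$ and $c_j=1$. Use the levels $\alpha/2$ and $1-\alpha/2$ in CQHR. Both methods then have $m=0$, $h=(1-\alpha)/(1-\theta)<1$ and $\pi=\theta$.

For CHR, use the exact regression functions $\hat\mu_j=0$. For CQHR, use the true quantiles of $Y_1$, and $n_{tr}/(n_{tr}+1)$ times the true quantiles of $Y_2$. These choices meet all the printed hypotheses of Theorems 3 and 4 of \citet{sc}.

Let all fold sizes tend to infinity. In both cases $\hat m_j=0$ and $\hat h_j\to h$ in probability. Also $\PP(\hat h_1=\hat h_2)\to0$; for CHR, this holds because absolute responses below $1$ almost surely have no ties. By \eqref{eq:score} and \eqref{eq:region},
\[
T=Q(M_i:i\in\mathcal I_{cal}),\qquad M_i=\max_j|Y_{i,j}|/\hat h_j .
\]
This is symmetric in the two dimensions, so we may condition on the half-widths and suppose that $r=\hat h_2/\hat h_1<1$. Then
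\[
\PP(M_i<1/\hat h_1)=(1-\theta)^2r,\qquad \PP(M_i\le1/\hat h_1)=(1-\theta)r .
\]
For $r$ near $1$, \eqref{eq:theta} puts these on opposite sides of $1-\alpha$ by a fixed margin. Chebyshev's inequality for the two sample proportions now shows that $T=1/\hat h_1$ with probability tending to one. On that event $\hat C_1=[-1,1]$ and $\hat C_2=[-r,r]$, so $D=1-(1-\theta)r$. Hence
\[
D\to\theta=\pi>0\quad\text{in probability.}
\]
For instance, with $\alpha=0.1$ and $\theta=0.08$, the limiting coverage is $100\%$ for one side and $92\%$ for the other.

\section{Conclusion}\label{sec:conclusion}

The balance of conformal hyperrectangles comes from their initial intervals. If these nearly agree after standardization and the errors have no atoms, then any common stretching leaves their coverage rates nearly equal. The argument gives the finite-sample bound \eqref{eq:bound}, which involves neither $n_{cal}$ nor the dependence between the responses. Under ICED it applies equally to any other consistent construction of the initial intervals.

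\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Let $N=n_{cal}$ and $k=\lceil(1-\alpha)(N+1)\rceil$. By \eqref{eq:score} and \eqref{eq:region}, $\bY_{n+1}$ is covered exactly when $W_{n+1}\le\hat\ell$, that is, when fewer than $k$ of the $N+1$ scores are strictly smaller than $W_{n+1}$. At least $k$ of the scores have this property, and exactly $k$ do when there are no ties. The scores are exchangeable, so the coverage is at least $k/(N+1)$, with equality when there are almost surely no ties. Finally, $1-\alpha\le k/(N+1)<1-\alpha+1/(N+1)$.
\end{proof}

Both balance theorems rest on the next lemma.

\begin{lemma}\label{lem:main}
Let $Z_1,\ldots,Z_p$ be identically distributed real random variables, and for $\epsilon\ge0$ put
\[
\omega(\epsilon)=\sup_{s\ge1}\PP\big((1-\epsilon)s\le1+|Z_1|\le(1+\epsilon)s\big).
\]
Let $a_j$ and $b_j>0$, possibly random, satisfy $|a_j|\le\epsilon$ and $|b_j-1|\le\epsilon$. Then for every constant $t\in(-\infty,\infty]$, the $p$ probabilities $\PP(|Z_j-a_j|\le tb_j)$ differ by at most $\omega(\epsilon)$. Moreover, $\omega(\epsilon)\downarrow\sup_z\PP(|Z_1|=z)$ as $\epsilon\downarrow0$.
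\end{lemma}

\begin{proof}
The probabilities are all $0$ if $t<0$ and all $1$ if $t=\infty$. Otherwise put $s=1+t$. Since $|a_j|+t|b_j-1|\le\epsilon s$, the triangle inequality gives
\begin{equation}\label{eq:sandwich}
\{|Z_j|<t-\epsilon s\}\ \subseteq\ \{|Z_j-a_j|\le tb_j\}\ \subseteq\ \{|Z_j|\le t+\epsilon s\}.
\end{equation}
The probabilities of the two outer events do not depend on $j$. They differ by at most $\omega(\epsilon)$, because $1+t\pm\epsilon s=(1\pm\epsilon)s$.

For the limit, note that $\omega$ is nondecreasing and $\omega(0)=\sup_z\PP(|Z_1|=z)$. Choose intervals $I_k=[(1-1/k)s_k,(1+1/k)s_k]$, with $s_k\ge1$, such that $\PP(1+|Z_1|\in I_k)\to\omega(0+)$. Pass to a subsequence along which $s_k\to s_*\in[1,\infty]$. No real number other than $s_*$ lies in infinitely many of these intervals. By the reverse Fatou lemma, $\omega(0+)\le\PP(1+|Z_1|=s_*)\le\omega(0)$.
\end{proof}

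To apply the lemma to either method, suppose that $h>0$ and set
\[
Z_j=\frac{e_j-m}{h},\qquad
a_j=\frac{c_j\{\hat m_j(\bx)-\mu_j(\bx)\}-m}{h},\qquad
b_j=\frac{c_j\hat h_j(\bx)}{h}.
\]
Condition on the data and on $\bX=\bx$. By \eqref{eq:region}, $Y_j\in\hat C_j(\bx)$ exactly when $|Z_j-a_j|\le T(\bx)b_j$. The factor $T(\bx)$ is now a constant. By ICED and independence of the test pair, the $Z_j$ have a common distribution that does not depend on the data. With $\omega$ computed from this distribution, the lemma gives
\begin{equation}\label{eq:bound}
D(\bx)\le\omega(\hat\epsilon),\qquad
\hat\epsilon=\max_j\max\{|a_j|,|b_j-1|\},
\end{equation}
and $\omega(0+)=\pi(\bx)$. Under the no-atom hypothesis of either theorem, $h>0$ and $\pi(\bx)=0$. So each theorem follows once we show that $\hat\epsilon\to0$ in probability.

\begin{proof}[Proof of Theorem~\ref{thm:quantile}]
By ICED, the two conditional quantiles of $Y_j$ are $\mu_j(\bx)+(m\pm h)/c_j$. Their estimates are $\hat m_j(\bx)\pm\hat h_j(\bx)$. Consistency therefore says that $a_j\pm b_j\to\pm1$ in probability, so $a_j\to0$ and $b_j\to1$.
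\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
Let $d=\max_jc_j\sup_{\mathcal C}|\hat\mu_j-\mu_j|$, which tends to $0$ in probability. Let $\tilde h_j=Q(|e_{i,j}|:i\in\mathcal I_{cal1})$ be computed from the true errors $e_{i,j}=c_j\{Y_{i,j}-\mu_j(\bX_i)\}$. Moving every entry of a list by at most $d$ moves each order statistic by at most $d$. Hence
\[
|a_j|\le d/h,\qquad |b_j-\tilde h_j/h|\le d/h .
\]
(The original statement prints $\mu_j$ in place of $\hat\mu_j$ in the initial score. On that reading $b_j=\tilde h_j/h$, and these bounds still hold.)

It remains to show that $\tilde h_j\to h$ in probability. Let $F$ be the common distribution function of the $|e_j|$, and let $\delta>0$. We claim that
\[
F(h-\delta)<1-\alpha<F(h+\delta).
\]
The first inequality follows from the definition of $h$. The second is clear if $F(h+\delta)=1$. Otherwise consider $g=|G^{-1}|$, which is continuous by CQ and maps the uniform distribution on $(0,1)$ to $F$. It takes a value at most $h$ and a value above $h+\delta$. The open set $\{h<g<h+\delta\}$ is thus nonempty, and $F(h+\delta)>F(h)\ge1-\alpha$.

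By the weak law of large numbers, the proportions of the $|e_{i,j}|$ that are at most $h\pm\delta$ tend to $F(h\pm\delta)$. The rank defining $\tilde h_j$, divided by $n_{cal1}$, tends to $1-\alpha$. So $h-\delta<\tilde h_j\le h+\delta$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:average}]
The averaged rates differ by at most $\int D(\bx)\,dP_{\bX}(\bx)$. The expectation of this integral tends to $0$ by Fubini's theorem and bounded convergence.

For the last assertion, note that in CHR the quantities $m$, $h$, $b_j$ and $T$ do not depend on $\bx$, and $|a_j|\le d/h$ throughout $\mathcal C$. Apply Lemma~\ref{lem:main} conditionally on the data alone, with $a_j$ evaluated at $\bX$ and $\epsilon=\max\{d/h,\max_j|b_j-1|\}=o_P(1)$. The common distribution of the $Z_j=e_j/h$ is now a rescaling of $G$, so $\omega(0+)=0$.
\end{proof}

\end{document}
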